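\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}

\begin{document}

\title{A Short Proof of the Optimal Allocation Theorem for\\
Inference-Time Search in Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion sampler can trade computation for quality by drawing several noise
candidates at each denoising step and keeping the one that scores highest. Cao,
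Tang, Li, and Zheng showed that the gain from $K$ candidates is approximately a
step sensitivity times the expected maximum of $K$ standard normals, and that
the best division of a budget among the steps has water-filling form. We give a
shorter, self-contained proof of both statements at full strength. First, the
expansions of the variance and of the gain are two cases of one triangle
inequality, which also lowers the factor $K$ in the gain remainder to $\sqrt K$.
Second, one known integral supplies both the diminishing returns of search and
the continuous relaxation, replacing a piecewise construction. Third, the
structure of the optimizers follows from one budget transfer, taken at three
sizes. No multiplier conditions or boundary cases are needed.
\end{abstract}

\medskip
\noindent\textbf{Key words:} computational budget allocation; diffusion models;
water-filling; expected maxima; exchange argument

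\section{Introduction}
\label{sec:intro}

A diffusion model turns noise into a sample in $T$ steps, injecting fresh
Gaussian noise at each one. A sampler with spare computation can try $K_t$ noise
vectors at step $t$, score the outcomes with a verifier, and continue from the
best. Each trial costs a network evaluation, so a total budget $B$ forces a
choice of where to search.

\citet{cao2026} settle this choice to leading order. Their Theorem~1 writes the
gain at step $t$ as $\sigma_t a_{K_t}$ plus a remainder, where $\sigma_t$ is the
sensitivity of the step and $a_K$ is the expected maximum of $K$ independent
standard normals. Their Theorem~2 describes the maximizers of
$\sum_t\sigma_t a_{K_t}$, over the integers and in a continuous relaxation. We
regard this allocation theorem as their main result. Since the factorization is
what connects it to the sampler, we prove both. Theorems~\ref{thm:gain}
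and~\ref{thm:alloc} below contain every assertion of their Theorems~1 and~2,
under the same hypotheses and with the same numbering of parts.

The proof is simpler in three ways.

First, one estimate gives the factorization. The original treats the variance by
expanding it and bounding a covariance, and treats the maximum separately. The
standard deviation and the expected maximum are both sublinear functionals, so
one triangle inequality handles both. This part of the original was already
short, and the saving here is the smallest of the three.

Second, no interpolant has to be constructed. The original quotes the strict
concavity of $a_K$ and then builds a concave interpolant by hand. It prescribes
slopes at the integers, selects one of two power-law families on each interval
$[K,K+1]$, solves for an exponent, and joins the pieces. We instead let $K$ be
real in the formula $a_K=\int(\Phi-\Phi^K)\,dz$, where $\Phi$ is the standard
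normal distribution function. The integrand is increasing and concave in the
exponent, which gives the quoted fact and the interpolant together.

Third, one formula treats the integer and the relaxed problem. The original uses
unit exchanges for the former, separating $B=T$ from $B>T$. For the latter it
uses first-order conditions with a multiplier, separating interior from boundary
coordinates. We compute the effect of moving an amount $\delta$ between two
steps, and take $\delta$ to be one unit, the difference of the two allocations,
or small. Concavity enters only once, for the threshold.

\subsection{Related Literature}
\label{sec:related}

The tools are classical. Our contribution is the shorter route through them to
the theorems of \citet{cao2026}, whose proof is the only earlier one we know for
the full statements.

\emph{Resource allocation.} The unit-exchange criterion for separable concave
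integer programs goes back to \citet{gross1956}; see also \citet{fox1966} and
\citet{ibaraki1988}. \citet{raman2025} apply greedy marginal allocation to
best-of-$N$ sampling. We keep the unit exchange and the small perturbation from
the proof of \citet{cao2026}. Swapping two coordinates is the usual proof of the
rearrangement inequality \citep[Chapter~X]{hardy1952}, and the summation by parts
behind Corollary~\ref{cor:disp} is standard in majorization theory
\citep{marshall2011}.

\emph{Expected maxima.} The integral formula for $a_K$ and its growth rate are
textbook facts \citep{david2003}. The extension to a real exponent appears, for
general distributions, in \citet[Proposition~3.1 and the proof of
Theorem~3.1]{papadatos2017}, who shows that it is a translated Bernstein
function. Lemma~\ref{lem:integral} is the Gaussian case of that construction. We
prove the little that we need directly.

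\emph{Small-step analysis of random search.} We use the same Taylor expansion and
gradient projection as \citet{cao2026}. In the theory of evolution strategies,
$a_K$ has long played the same role under the name of progress coefficient
\citep{beyer2001}. \citet{akimoto2020} give error bounds for such expansions on
convex quadratics.

\medskip
\noindent\emph{Organization.} Section~\ref{sec:model} sets up the model.
Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion}
comments on their scope. Appendix~\ref{app:proofs} contains the proofs, none of
which invokes a result from the works above.

\section{Model and Problem Formulation}
\label{sec:model}

We recall the model of \citet{cao2026}, first for one step and then for the whole
trajectory.

\subsection{Search at One Step}

Fix a step $t$. All expectations are conditional on the current state $X_t$ and
the conditioning signal $c$, which we suppress. The next state is
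$\bar X_{t-h}+s_t\xi$ with $\xi\sim\mathcal N(0,I_d)$. Here $\bar X_{t-h}$ is the
deterministic Euler point, and $s_t:=g_t\sqrt h\ge0$ is the noise scale for
diffusion coefficient $g_t$ and step size $h$. The score map $\Psi_t:\R^d\to\R$
applies the verifier to the denoiser's prediction from a given state.

\begin{assumption}\label{asm:smooth} (Bounded curvature.)
The map $\Psi_t$ is $C^2$, and its Hessian has operator norm at most
$L_t<\infty$ everywhere.
\end{assumption}

Define the score, its noise-free value, and the \emph{sensitivity} by
\[
  S_t:=\Psi_t(\bar X_{t-h}+s_t\xi),\qquad
  \mu_t:=\Psi_t(\bar X_{t-h}),\qquad
  \sigma_t:=s_t\|\nabla\Psi_t(\bar X_{t-h})\|.
\]
Independent copies $\xi^{(1)},\dots,\xi^{(K)}$ of $\xi$ give scores
$S_t^{(1)},\dots,S_t^{(K)}$. The \emph{gain} from keeping the best is
$G_t(K):=\E\max_{k\le K}S_t^{(k)}-\mu_t$. For independent standard normals
$W_1,W_2,\dots$, put
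\[
  M_K:=\max_{k\le K}W_k,\qquad a_K:=\E M_K,\qquad \Delta a_K:=a_{K+1}-a_K.
\]

\subsection{The Allocation Problem}

To allow fractional budgets, the sequence $a_K$ must be extended to real
arguments.

\begin{definition}\label{def:interp} (Admissible interpolant.)
A $C^1$ function $\tilde a:[1,\infty)\to\R$ is \emph{admissible} if
$\tilde a(K)=a_K$ for all integers $K\ge1$ and $\tilde a'$ is positive and
locally Lipschitz.
\end{definition}

Given an admissible $\tilde a$, integers $B\ge T\ge1$, and a profile
$\bsigma=(\sigma_1,\dots,\sigma_T)\in[0,\infty)^T$, the \emph{relaxed problem} is
\begin{equation}
  \text{maximize}\quad V(x):=\sum_{t=1}^T\sigma_t\,\tilde a(x_t)
  \quad\text{subject to}\quad \sum_{t=1}^Tx_t=B,\quad x_t\ge1.
  \label{eq:alloc}
\end{equation}
The \emph{integer problem} also requires $x\in\mathbb Z^T$. Its objective is
$\sum_t\sigma_ta_{x_t}$, whichever interpolant is used. Both feasible sets are
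nonempty and compact, so both problems have optimizers. Step $t$ is
\emph{active} if $x_t>1$, and $\bar x:=(B/T,\dots,B/T)$ is the uniform allocation.

\section{Analysis of the Budget Allocation}
\label{sec:analysis}

Section~\ref{sec:gain} derives the summands of \eqref{eq:alloc} from the sampler,
and Section~\ref{sec:alloc} describes the optimizers.

\subsection{Location-Scale Structure of the Gain}
\label{sec:gain}

Choose a unit vector $u_t$ with $s_t\nabla\Psi_t(\bar X_{t-h})=\sigma_tu_t$, and
set
\[
  Z_t:=\langle u_t,\xi\rangle,\qquad
  \rho_t:=\tfrac12L_ts_t^2\sqrt{d(d+2)}.
\]
When $\sigma_t=0$, any standard normal variable may replace $Z_t$ in the
following statement. We write $\sd$ for the standard deviation.

\begin{theorem}\label{thm:gain} (Factorization of the gain.)
Under Assumption~\ref{asm:smooth}:
\begin{enumerate}
\item[(i)] $Z_t\sim\mathcal N(0,1)$, and $S_t=\mu_t+\sigma_tZ_t+R_t$ with
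$|R_t|\le\frac12L_ts_t^2\|\xi\|^2$.
\item[(ii)] $|\sd(S_t)-\sigma_t|\le\rho_t$. Hence, as $s_t\to0$,
\[
  |\Var(S_t)-\sigma_t^2|\le\rho_t(2\sigma_t+\rho_t)
  =O_{d,L_t,\|\nabla\Psi_t\|}(g_t^3h^{3/2}).
\]
\item[(iii)] For every $K\ge1$,
\[
  |G_t(K)-\sigma_ta_K|\le\sqrt K\,\rho_t=O_{K,d,L_t}(g_t^2h).
\]
Moreover, $a_K\sim\sqrt{2\log K}$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proofs} obtains the bounds in (ii) and (iii) from a single
inequality. In both, $\sigma_t$ factors out because the statistic is positively
homogeneous. For comparison, the original proof of (iii) gives the remainder
$\frac12KL_ts_t^2d$, which is linear in $K$.

\subsection{Optimal Allocation for a Fixed Profile}
\label{sec:alloc}

We now drop the remainder and hold the sensitivities fixed.

\begin{theorem}\label{thm:alloc} (Water-filling.)
A strictly concave admissible interpolant exists. Let $\tilde a$ be any
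admissible interpolant, let $B\ge T$, and let $\bsigma$ be the same for all
states and conditioning signals. Every integer optimizer $K^*$ and every relaxed
optimizer $x^*$ have the following properties.
\begin{enumerate}
\item[(i)] \emph{Independence of the instance.} $K^*$ is optimal for all states
and conditioning signals.
\item[(ii)] \emph{Common threshold.} For some $\lambda^*\ge0$,
\[
  \sigma_t\Delta a_{K_t^*}\le\lambda^*\quad\text{for all }t,
  \qquad
  \lambda^*\le\sigma_t\Delta a_{K_t^*-1}\quad\text{for all active }t.
\]
In particular, $\sigma_t\Delta a_1\le\lambda^*$ at inactive steps.
\item[(iii)] \emph{Monotonicity.} If $\sigma_i>\sigma_j$, then $K_i^*\ge K_j^*$
and $x_i^*\ge x_j^*$, and the second inequality is strict when $x_i^*>1$. A tie
$K_i^*=K_j^*=K\ge2$ forces $\sigma_i\Delta a_K\le\sigma_j\Delta a_{K-1}$.
\item[(iv)] \emph{Comparison with the uniform allocation.} If $T$ divides $B$,
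then $V(K^*)\ge V(\bar x)$. For any $B>T$, moving a small amount $\epsilon>0$
from coordinate $j$ of $\bar x$ to coordinate $i\ne j$ changes $V$ by
\[
  \epsilon(\sigma_i-\sigma_j)\,\tilde a'(B/T)+O(\epsilon^2),
\]
and $V(x^*)>V(\bar x)$ unless all sensitivities are equal.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:proofs}, consists of the integral
\eqref{eq:A} and the transfer formula \eqref{eq:transfer}.

\begin{remark}\label{rmk:strength} (The original relaxation is covered.)
\citet{cao2026} state their relaxed conclusions for their own interpolant, which
their theorem specifies as $C^1$ and strictly concave, with positive and locally
Lipschitz derivative. Every such interpolant is admissible. Thus
Theorem~\ref{thm:alloc} applies to their relaxation as well as to ours.
\end{remark}

Monotonicity also gives the comparison of dispersed profiles in
\citet[Proposition~1(ii)]{cao2026}, without the theorems on doubly stochastic
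matrices used there. Say that $\bsigma$ \emph{majorizes} $\bsigma'$ if the two
have the same total and, for each $k$, the $k$ largest entries of $\bsigma$ sum
to at least as much as the $k$ largest entries of $\bsigma'$.

\begin{corollary}\label{cor:disp} (Dispersion.)
If $\bsigma$ majorizes $\bsigma'$, then the surplus $\max V-V(\bar x)$ is at
least as large for $\bsigma$ as for $\bsigma'$. This holds in both the relaxed
and the integer problem.
\end{corollary}

\section{Concluding Remarks}
\label{sec:conclusion}

The proof identifies the property behind each conclusion. The factorization comes
from sublinearity. The ordering of the allocations and the advantage over the
uniform allocation come from the positive slope of the gain curve. Diminishing
returns are used only for the common threshold.

As in \citet{cao2026}, the allocation statements concern the leading-order
objective with a fixed profile, so they do not account for the effect of early
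choices on later sensitivities. We have not revisited that paper's regret bounds,
its other search operators, or its experiments.

\appendix

\section{Proofs of the Results in Section~\ref{sec:analysis}}
\label{app:proofs}

We start with the integral and then take the results in order.

\begin{lemma}\label{lem:integral} (Expected maximum with a real sample size.)
The function
\begin{equation}
  A(y):=\int_{\R}\bigl(\Phi(z)-\Phi(z)^y\bigr)\,dz,\qquad y\ge1,
  \label{eq:A}
\end{equation}
is $C^2$ with $A'>0$ and $A''<0$, and $A(K)=a_K$ for all integers $K\ge1$. In
particular, $A$ is admissible and strictly concave, and $\Delta a_K$ is positive
and decreasing in $K$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:integral}]
Since $M_K\ge W_1$ and $\E W_1=0$, Tonelli's theorem gives
\[
  a_K=\E[M_K-W_1]=\int_\R\Pr(W_1\le z<M_K)\,dz=A(K).
\]
The integrand in \eqref{eq:A} vanishes at $y=1$. Its first two derivatives in $y$
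are $\Phi^y|\log\Phi|>0$ and $-\Phi^y|\log\Phi|^2<0$. For $n=1,2$, the ratio
$p|\log p|^n/\sqrt{p(1-p)}$ tends to $0$ at both ends of $(0,1)$, so it is bounded
by a constant $C_0$. For all $y\ge1$, both derivatives are therefore dominated by
$C_0\sqrt{\Phi(1-\Phi)}\le C_0e^{-z^2/4}$, and we may differentiate twice under
the integral sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Drop the subscript $t$. A unit projection of $\xi$ is standard normal, so (i) is
Taylor's theorem at $\bar X_{t-h}$. Since $\E\|\xi\|^4=d(d+2)$, it gives
$\|R\|_{L^2}\le\rho$.

For square-integrable $Y=f(\xi)$, let $N(Y)$ be either $\sd(Y)$ or
$\E\max_{k\le K}f(\xi^{(k)})$. Both are subadditive and positively homogeneous,
and both satisfy $N(Y)\le C\|Y\|_{L^2}$. For the first, $C=1$. For the second,
$C=\sqrt K$, by $\max_ky_k\le(\sum_ky_k^2)^{1/2}$ and Jensen's inequality.
Subadditivity, applied to $S-\mu=\sigma Z+R$ and to $\sigma Z=(S-\mu)+(-R)$, gives
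\[
  |N(S-\mu)-\sigma N(Z)|\le\max\{N(R),N(-R)\}\le C\rho.
\]
The two choices of $N$ have $N(Z)=1$ and $N(Z)=a_K$, which proves the bounds in
(ii) and (iii).

The growth rate of $a_K$ is quoted in the original; we include a standard argument
for completeness. Let $r:=\sqrt{2\log K}$, with $K$ large enough that $r\ge2$. By
Jensen's inequality, $e^{ra_K}\le\E e^{rM_K}\le Ke^{r^2/2}=e^{r^2}$, so
$a_K\le r$. Conversely, integrating the normal density over $[r-2,r-1]$ shows that
$p:=\Pr(W_1>r-2)$ satisfies $Kp\ge e^{r-1/2}/\sqrt{2\pi}\to\infty$. Taking
expectations in $M_K\ge(r-2)\mathbf 1\{M_K>r-2\}-|W_1|$ gives
$a_K\ge(r-2)(1-e^{-Kp})-1\sim r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alloc}]
Lemma~\ref{lem:integral} supplies the strictly concave interpolant. Part (i)
holds because \eqref{eq:alloc} is the same problem for every instance. The first
claim of (iv) holds because $\bar x$ is then integral and feasible.

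For the rest, let $x$ be feasible, $i\ne j$, and $0<\delta\le x_j-1$, with
$\delta$ an integer in the integer problem. Moving $\delta$ from step $j$ to step
$i$ preserves feasibility and changes $V$ by
\begin{equation}
  D(\delta)=\sigma_i\bigl[\tilde a(x_i+\delta)-\tilde a(x_i)\bigr]
           -\sigma_j\bigl[\tilde a(x_j)-\tilde a(x_j-\delta)\bigr].
  \label{eq:transfer}
\end{equation}
At an optimizer, $D(\delta)\le0$.

\emph{One unit.} At $x=K^*$ with $j$ active, $D(1)\le0$ reads
$\sigma_i\Delta a_{K_i^*}\le\sigma_j\Delta a_{K_j^*-1}$. This contains the claim
on integer ties in (iii). It also holds for $i=j$, because $\Delta a_K$ decreases.
So $\lambda^*:=\max_i\sigma_i\Delta a_{K_i^*}\ge0$ satisfies (ii).

\emph{A swap.} If $\sigma_i>\sigma_j$ and $x_i<x_j$, then
\[
  D(x_j-x_i)=(\sigma_i-\sigma_j)\bigl[\tilde a(x_j)-\tilde a(x_i)\bigr]>0.
\]
This proves the weak inequalities in (iii) for both problems.

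\emph{A small amount.} If $x_i=x_j=y>1$, then, as $\tilde a'$ is Lipschitz near
$y$,
\[
  D(\epsilon)=\epsilon(\sigma_i-\sigma_j)\,\tilde a'(y)+O(\epsilon^2).
\]
When $\sigma_i>\sigma_j$, this is positive for small $\epsilon>0$, so $x$ is not a
relaxed optimizer. That gives the strict inequality in (iii), and taking
$x=\bar x$ gives the rest of (iv).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:disp}]
By symmetry, assume that both profiles are nonincreasing. Let $x$ be optimal for
$\bsigma'$. By Theorem~\ref{thm:alloc}(iii), $x$ is nonincreasing once steps of
equal sensitivity are suitably ordered. The sums
$P_k:=\sum_{t\le k}(\sigma_t-\sigma_t')$ are nonnegative and $P_T=0$, so
\[
  \sum_{t=1}^T(\sigma_t-\sigma_t')\,\tilde a(x_t)
  =\sum_{k=1}^{T-1}P_k\bigl[\tilde a(x_k)-\tilde a(x_{k+1})\bigr]\ge0.
\]
Thus $x$ is worth at least as much under $\bsigma$ as under $\bsigma'$, while
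$\bar x$ is worth the same under both.
\end{proof}

\end{document}
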